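# SHRINKING DIMER DYNAMICS WITH RANDOM ROTATION: GLOBAL CONVERGENCE AND A CRITICAL SHRINKING RATE FOR CONFINING MORSE ENERGIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the shrinking dimer dynamics of Zhang and Du, rotating about an endpoint, when its rotation equation alone is perturbed by sufficiently weak white noise. The noise scales like a relative force error divided by the dimer length. The energy is any confining Morse function on $\mathbb R^d$, $d\ge3$, with bounded Hessian and at least one index-1 saddle point. For lengths $l$ that decrease at the speed $\exp(-(c+o(1))/l^2)$, we determine the critical value $c^*$ for global convergence. If $c>c^*$, the position converges almost surely, at an asymptotically exponential rate, to an index-1 saddle point from every noncritical initial position. If $c<c^*$, a short dimer started near the bottom of the deepest well stays in that well forever with high probability. For $c>c^*$ we also show that, with high probability, a short dimer started in a well passes close to a lowest transition state of that well and converges to a saddle point that is no higher.

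**Key words.** saddle point search, shrinking dimer dynamics, global convergence, transition states, simulated annealing

**AMS subject classifications.** 37N30, 60H10, 60F10, 65K10

## 1. Introduction

Rates of nucleation and of chemical reactions are governed by the index-1 saddle points of an energy, above all by the lowest ones around a metastable state. When only one state is known, these points are usually sought by surface walking methods such as the dimer method [10] and the gentlest ascent dynamics (GAD) [5].

Zhang and Du [18] formulated the dimer method as a system of differential equations, the shrinking dimer dynamics (SDD). They identified its linearly stable equilibria with index-1 saddle points and proved global convergence for one quadratic energy. They asked for which energies global convergence can be assured. They also cautioned that the difference quotient driving the rotation amplifies force errors as the dimer shrinks.

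Most of the subsequent theory is local; see, for example, [3, 8, 16]. Levitt and Ortner [14] proved convergence of an idealized dynamics on bounded components of sublevel sets of $|\nabla E|$ where the Hessian has index 1. They also constructed trapped, quasi-periodic solutions of the GAD, which they regarded as evidence against globally convergent methods of this type. Nonlocal searches have been obtained by combining saddle dynamics with gradient flow [17] and by using weighted particle systems [13]. Randomization is used in [4] to avoid derivatives.

In this paper we show that the amplification of errors can itself produce global convergence. We keep the translation equation of the SDD, with the rotating center at an endpoint, and add weak noise to the difference quotient. For confining Morse energies in dimension $d\ge3$ with bounded Hessian and at least one index-1 saddle point, almost sure global convergence then depends on the shrinking law. The critical law is

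$$l(t)^2\sim \frac{c^*}{\log t},\qquad c^*=\theta_d\,\frac{\mu_1\varepsilon^2}{\mu_2^2}\,D .$$

Here $\mu_1,\mu_2$ are the relaxation constants, $\varepsilon$ is the noise level, $D$ is the largest depth of a well, and $\theta_d$ depends only on the dimension. No condition is placed on the signs or gaps of the Hessian eigenvalues away from critical points.

The mechanism is as follows. The energy changes at a rate proportional to the squared force. The orientation of a short dimer diffuses at a rate proportional to the squared force divided by $l^2$. Because these factors match, gaining one unit of energy is equally improbable everywhere. The dimer therefore explores the landscape as if at a temperature proportional to $l^2$. Close to a critical point the deterministic rotation dominates again, so index-1 saddle points capture the dimer while all other critical points repel it.

Logarithmic thresholds are familiar from simulated annealing [9, 11, 15], where a process with known Gibbs equilibria concentrates on global minima. Our process has no prescribed equilibrium measure, and its paths converge to saddle points. We borrow the use of a principal eigenvalue from the large deviation theory of averaging [7], and the use of logarithmic polar coordinates from [12]. Noise scaled by the residual was recently used for minimization on nonconvex domains in [6].

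Section 2 presents the dynamics and its energy estimates. Section 3 treats the behavior near critical points and the transitions between them. The main theorems are proved in section 4, and section 5 discusses their limitations.

## 2. The SDD with random rotation

### 2.1. Formulation

Let $F=-\nabla E$ and $H=\nabla^2E$. We assume throughout:

**(A)** $d\ge3$, $E\in C^3(\mathbb R^d)$, and $\|H\|\le M$. The energy is confining: $E(x)\to\infty$ and $\liminf|F(x)|>0$ as $|x|\to\infty$. All critical points are nondegenerate, and at least one has index 1.

There are then finitely many critical points. For a unit vector $v$, put $\mathcal Q_v=I-2vv^T$ and $\mathcal P_v=I-vv^T$. We consider

$$
\begin{cases}
\mu_1\,dx=\mathcal Q_vF(x)\,dt,\\[2pt]
\mu_2\,dv=\mathcal P_v\dfrac{F(x+lv)-F(x)}{l}\,dt+\varepsilon\,\dfrac{\sqrt{|F(x)|^2+l^2}}{l}\,\mathcal P_v\circ dW,\\[6pt]
\mu_3\,dl=-\Gamma'(l)\,dt,
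\end{cases}\tag{2.1}
$$

with $\mu_i>0$, $|v_0|=1$, and $l_0>0$. Here $W$ is a Brownian motion in $\mathbb R^d$, and $\circ$ denotes the Stratonovich integral. The solution exists for all time because $F$ is globally Lipschitz.

For $\varepsilon=0$, this is system (2.4) of [18] with $\alpha=2$. For small $l$, the quantity $\sqrt{|F|^2+l^2}$ is comparable to the larger of the two endpoint forces, which explains the scaling of the noise.

We assume that $\Gamma'$ is locally Lipschitz on $[0,\infty)$, vanishes at $0$, and is positive elsewhere. Then $l(t)\downarrow0$. We also assume that the limit

$$c(\Gamma)=\lim_{l\to0}l^2\log\frac1{\Gamma'(l)}\in[0,\infty]\tag{2.2}$$

exists. The choices $\Gamma=l^2/2$ and $\Gamma=l^4/4$ of [18] have $c(\Gamma)=0$. The choice $\Gamma'=e^{-c/l^2}$ has $c(\Gamma)=c$ and gives $l(t)^2\sim c/\log t$.

### 2.2. Wells and the critical constant

For a local minimum $m$ and $b>E(m)$, let $\Omega_m(b)$ be the component of $\{E<b\}$ containing $m$. Define

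$$e(m)=\inf\{b:\ \Omega_m(b)\text{ contains an index-1 saddle point}\},$$

$$D(m)=e(m)-E(m)>0,\qquad D=\max_mD(m).$$

We call $\Omega_m=\Omega_m(e(m))$ the *well* of $m$. Its *lowest transition states* are the index-1 saddle points on $\partial\Omega_m$, and we denote their set by $S_m$. Let $Z_m$ be the component of $\{E\le e(m)\}$ containing $m$.

**LEMMA 2.1.** *The well $\Omega_m$ contains no index-1 saddle point and no minimum other than $m$, and $S_m\ne\emptyset$. Given $\delta>0$, the following hold for $b>e(m)$ close enough to $e(m)$.*

1. *Every critical point in $\overline{\Omega_m(b)}$ belongs to $Z_m$.*
2. *Every compact connected subset of $\overline{\Omega_m(b)}$ that meets $\Omega_m$ and contains an index-1 saddle point has distance less than $\delta$ from $S_m$.*

*Proof.* The well is the union of the sets $\Omega_m(b)$ with $b<e(m)$, so it contains no index-1 saddle point. Components of sublevel sets merge only at such points, so $m$ is its only minimum.

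A point of $\partial\Omega_m\setminus S_m$ is noncritical or has index at least 2. By the implicit function theorem or the Morse lemma, it has a neighborhood in which $\{E<e(m)\}$ is connected and dense in $\{E\le e(m)\}$. Hence $\overline{\Omega_m}\setminus S_m$ is open and closed in $\{E\le e(m)\}\setminus S_m$. It follows that

$(*)$ a connected subset of $\{E\le e(m)\}$ that meets $\overline{\Omega_m}$ and contains an index-1 saddle point must meet $S_m$.

As $b\downarrow e(m)$, the compact connected sets $\overline{\Omega_m(b)}$ decrease to $Z_m$. Since there are finitely many critical points, statement 1 holds and $Z_m$ contains an index-1 saddle point. Thus $S_m\neq\emptyset$ by $(*)$. If statement 2 failed along a sequence $b\downarrow e(m)$, a Hausdorff limit of the offending sets would contradict $(*)$. ∎

Next, fix a unit vector $n$ and write $\xi=n^Tv$. Let $\Delta$ be the Laplacian on the unit sphere in the variable $v$, and normalize the surface measure to have mass one. Let $\Lambda(\theta)$ be the largest eigenvalue in

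$$\tfrac12\Delta\varphi_\theta+\theta(2\xi^2-1)\varphi_\theta=\Lambda(\theta)\varphi_\theta,\qquad \varphi_\theta>0,\quad\int\varphi_\theta^2=1 .\tag{2.3}$$

This eigenvalue is simple and independent of $n$. The function $\varphi_\theta(n,v)$ is smooth and is invariant under simultaneous orthogonal transformations of $n$ and $v$.

The Rayleigh formula shows that $\Lambda$ is convex, that $\Lambda(0)=0$, and that $\Lambda(\theta)\to\infty$ as $\theta\to\infty$. Also $\Lambda'(\theta)=\int(2\xi^2-1)\varphi_\theta^2$, so $\Lambda'(0)=2/d-1<0$. Therefore $\Lambda$ has a unique positive zero $\theta_d$, with $\Lambda<0$ on $(0,\theta_d)$ and $\Lambda'(\theta_d)>0$. We set

$$c^*=\theta_d\,\mu_1\varepsilon^2D/\mu_2^2 .\tag{2.4}$$

### 2.3. Energy estimates

In all proofs we measure time in units of $\mu_1$ and write

$$\gamma=\frac{\mu_1}{\mu_2},\qquad \eta=\frac{\varepsilon\sqrt{\mu_1}}{\mu_2},\qquad \beta=\frac{\eta^2}{l^2},\qquad r=\sqrt\beta\,|F|,\qquad \sigma^2=\eta^2+r^2 .$$

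Then $c^*=\theta_d\eta^2D$ and $\dot x=\mathcal Q_vF$. The orientation has a drift bounded by $\gamma M$ and a diffusion part with generator $\frac12\sigma^2\Delta$. With $n=F/|F|$ and $\xi=n^Tv$,

$$\dot E=|F|^2(2\xi^2-1),\qquad \frac{d}{dt}\log|F|=-n^TH\mathcal Q_vn,\qquad \dot n=-\mathcal P_nH\mathcal Q_vn .\tag{2.5}$$

The last two expressions are bounded by $M$. In particular, $F$ never vanishes unless it does so initially.

A *state* is a triple $(x,v,l)$ with $F(x)\ne0$. The phrase "for small $l$" refers to a bound independent of $(x,v)$. Constants may depend on $E,\gamma,\eta$ and on other fixed parameters, but not on the state. Taking $l$ as the integration variable and using (2.2), we find, for $a>0$,

$$\int_0^\infty e^{-a\beta(t)}dt\ \begin{cases}=\infty&\text{if }a\eta^2<c(\Gamma),\\ \to0\text{ as }l_0\to0&\text{if }a\eta^2>c(\Gamma).\end{cases}\tag{2.6}$$

Let $\mathcal L$ be the generator of $(x,v,l)$. For every smooth $f(n,v)$, (2.5) gives

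$$\mathcal Lf=\tfrac12r^2\Delta f+O(1).\tag{2.7}$$

Since $\Delta\xi^2=2-2d\xi^2$ and $\dot\beta\ge0$, the nonnegative function $V=E-\min E+2\xi^2/(d\beta)$ satisfies

$$\mathcal LV\le-(1-2/d)|F|^2+C/\beta .\tag{2.8}$$

The next estimate identifies $\theta_d\beta$ as an inverse temperature.

**LEMMA 2.2.** *Let $0<\theta<\theta_d$, let $b$ be a regular value of $E$, and let $\Omega$ be a component of $\{E<b\}$. For critical points $z\in\Omega$, put*

$$h=e^{\theta\beta(E-b)}\varphi_\theta(n,v),\qquad h_z=h\,e^{\kappa\beta|x-z|^2},\qquad U_z=\{|x-z|<\rho,\ r\le R\}.$$

*One can choose $\kappa,\rho>0$ and $R\ge1$ so that the balls $\overline{B(z,\rho)}$ are disjoint subsets of $\Omega$ and, for small $l$,*

$$\mathcal Lh\le C\sum_{z}\mathbf 1_{U_z}\,e^{-\theta\beta(b-E(z))}\quad\text{in }\overline\Omega .\tag{2.9}$$

*The same bound holds for $\mathcal Lh_z$ in $B(z,\rho)$. On $U_z$, both $h$ and $h_z$ are within constant factors of $e^{-\theta\beta(b-E(z))}$.*

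*Proof.* Since $\dot\beta(E-b)\le0$, equations (2.3), (2.5), and (2.7) give

$$\mathcal Lh\le(\Lambda(\theta)r^2+C)h .$$

For small $\rho$, the force $|F|$ is comparable to $|x-z|$ in $B(z,\rho)$. Choose $\kappa$ so that, on these balls,

$$\theta(E-b)+\kappa|x-z|^2\le0,\qquad 4\kappa|x-z|\le|\Lambda(\theta)|\,|F| .$$

Then $\mathcal Lh_z\le(\Lambda(\theta)r^2/2+C)h_z$. Both bounds are negative for $r>R$ if $R$ is large. For small $l$, the part of $\overline\Omega$ where $r\le R$ is the union of the sets $U_z$. On $U_z$, the quantities $\beta|x-z|^2$ and $\beta|E-E(z)|$ are bounded. ∎

## 3. Local stability and transition estimates

In this section we assume $c(\Gamma)>0$, so that $0\le\dot\beta\le1\le\beta$ for small $l$. We use two classical results.

**(FW)** [1, section 5.6], [7]. Consider $dX=f(X)dt+\eta S(X)\circ dW$ with smooth, possibly degenerate, coefficients on a compact manifold. Fix a time interval and a tolerance. As $\eta\to0$, the following hold uniformly in the initial point.

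- The probability of departing from the noiseless solution by more than the tolerance is at most $e^{-c/\eta^2}$, for some $c>0$.
- For a fixed control $u\in L^2$, the probability of following the solution of $\dot X=f+Su$ within the tolerance is at least $\exp(-(\frac12\int|u|^2+o(1))/\eta^2)$.

**(DV)** [2]. Let $\psi>0$ be smooth on the sphere, with $\int\psi^2=1$. The normalized occupation measure of spherical Brownian motion over $[0,a]$ lies in a given weak neighborhood of $\psi^2$ with probability at least $\exp(-a(\frac12\int|\nabla\psi|^2+o(1)))$ as $a\to\infty$, uniformly in the initial point.

### 3.1. Behavior near critical points

For small $l$, a state with bounded $r$ lies within $O(l)$ of a critical point $z$. Let $\lambda_z$ be the smallest absolute value of an eigenvalue of $H(z)$.

**LEMMA 3.1.** *There is $\eta_0=\eta_0(E,\gamma)>0$ such that each $\eta\in(0,\eta_0]$ admits $r_0\in(0,1]$, $p_0>0$, and $C$ with the following properties. Let $l$ be small, and start near $z$ with $r\le r_0$.*

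1. *If $z$ has index 1, there is a stopping time $T$ with $\mathbb P(T=\infty)\ge p_0$ and $r\le C$ up to time $T$. If $T<\infty$, then $r(T)>r_0$. Almost surely on $\{T=\infty\}$,*
$$\limsup_{t\to\infty} t^{-1}\log|x(t)-z|\le-\lambda_z/2 .$$
2. *Otherwise, the expected time to reach $r=r_0$ is at most $C(1+\log(r_0/r(0)))$.*

*Proof.* Write $H=H(z)$, $\lambda=\lambda_z$, $A_v=-H\mathcal Q_v$, and $g=n^TA_vn$. Let $\varsigma=-1$ if $z$ has index 1, and $\varsigma=1$ otherwise. We first study the frozen system

$$\dot n=\mathcal P_nA_vn,\qquad dv=-\gamma\mathcal P_vHv\,dt+\eta\,\mathcal P_v\circ dW .\tag{3.1}$$

*Step 1: an invariant region.* Let $L$ be the lowest eigenspace of $H$. For a unit vector $v\in L$, the matrix $A_v$ is symmetric, with eigenvalues of modulus at least $\lambda$. It is negative definite exactly when $z$ has index 1. For small $\delta_0$, put

$$G=\{(n,v):\ \operatorname{dist}(v,L)<\delta_0,\ \varsigma g>0.8\lambda\}.$$

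When $\eta=0$, the distance from $v$ to $L$ decreases strictly while it lies in $(0,1)$. For index 1, the condition on $g$ is automatic. In the other cases, at points of $\overline G$ where $g=0.8\lambda$,

$$\dot g=2(|A_vn|^2-g^2)+O(\delta_0)>0 .$$

So the noiseless flow maps $\overline G$ into $G$ at positive times. By (FW), there is $c>0$ such that a solution of (3.1) started in $\overline G$ satisfies $\varsigma g\ge0.7\lambda$ on $[0,1]$ and lies in $G$ at time 1, except with probability at most $e^{-c/\eta^2}$.

*Step 2: entering $G$ with a small control.* Any smooth path $v(t)$ is realized by the control $u=\dot v+\gamma\mathcal P_vHv$. We show that $G$ can be reached from any point with $\int|u|^2$ arbitrarily small.

A small move gives $v$ a nonzero component in $L$. The free flow then brings $v$ close to $L$, and another small move puts it in $L$. This suffices for index 1.

In the other cases, $v\in L$ stays fixed without control, and $n$ is the direction of $f(t)=e^{tA_v}f(0)$. If $f(0)$ has a component in the positive spectral subspace of $A_v$, then $g$ tends to a positive eigenvalue and the solution enters $G$.

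To create such a component, replace $v$ on $[0,1]$ by the normalization of $v+s\chi(t)w$. Here $w\perp v$, the function $\chi\ge0$ is a nonzero smooth bump, and $s$ is small. The control has energy $O(s^2)$, and

$$\partial_sf(1)\big|_{s=0}=2\int_0^1\chi(t)\,e^{(1-t)A_v}H\big[(v^Tf(t))\,w+(w^Tf(t))\,v\big]dt .\tag{3.2}$$

If $v^Tf(0)=0$, take $w=f(0)$. Then $w^Tf(t)>0$, and (3.2) is a nonzero multiple of $v$. We may therefore assume $v^Tf(0)\ne0$.

At a minimum, $v$ is an eigenvector of $A_v$ with positive eigenvalue, and we are done. If the index is at least 2, choose an eigenvector $w\perp v$ of $H$ with negative eigenvalue. It has positive eigenvalue for $A_v$. Either $w^Tf(0)\ne0$ already, or (3.2) is a nonzero multiple of $w$.

*Step 3: the mean growth rate.* By Step 2 and compactness, there are a time $T_1$ and finitely many controls with $\frac12\int|u|^2<c/4$ that between them bring every initial point into a compact subset of $G$ at time $T_1$. By (FW) and the Markov property, the expected entrance time into $G$ is at most $T_1e^{c/(3\eta^2)}$ for small $\eta$.

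Take $\tau=e^{2c/(3\eta^2)}$. As $\eta\to0$, the expected entrance time is $o(\tau)$. By Step 1, the probability that $\varsigma g$ subsequently falls below $0.7\lambda$ before time $\tau$ is $o(1)$. Hence, for $\eta\le\eta_0$ and every initial point,

$$\mathbb E\int_0^\tau\varsigma g\,dt\ge0.6\lambda\tau .$$

Now fix $\eta$ and $\tau$, and return to (2.1). On $[0,\tau]$ we have $r\le r_0e^{(M+1)\tau}$. As $r_0,l\to0$, the coefficients of the equations for $(n,v)$ therefore converge uniformly to those of (3.1). Gronwall's inequality in mean square and (2.5) show that, for small $r_0$ and $l$, the increment $X=\log(r(\tau)/r(0))$ satisfies

$$|X|\le(M+1)\tau,\qquad \mathbb E\,\varsigma X\ge\lambda\tau/2 .\tag{3.3}$$

*Step 4: iteration.* Let $T$ be the first multiple of $\tau$ at which $r>r_0$. For index 1, (3.3) gives $\mathbb Ee^{aX}\le1-p_0$ for some $a,p_0>0$. Thus $(r/r_0)^a$, sampled at multiples of $\tau$ and stopped at $T$, is a supermartingale whose mean after one step is at most $1-p_0$. This gives $\mathbb P(T<\infty)\le1-p_0$. The decay rate follows from (3.3) and the strong law for martingales with bounded increments.

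In the other cases, optional stopping gives $\frac\lambda2\mathbb ET\le\log(r_0/r(0))+(M+1)\tau$. ∎

From now on $\eta\le\eta_0$ is fixed. We call a state *regular* if $r\ge r_0$. The *trap* is the set of states near index-1 saddle points with $r\le r_0$, and $\zeta$ denotes its hitting time.

### 3.2. Transition probabilities

For $\psi$ as in (DV), put

$$Q_\psi=\int\mathcal Q_v\,\psi^2,\qquad J_\psi=\frac12\int|\nabla\psi|^2 .$$

**LEMMA 3.2.** *Given $\psi$ and $\kappa\in(0,1)$, each sufficiently small $t>0$ admits $c(t)>0$ such that, for small $l$ and every initial state,*

$$\mathbb P\big(|x(t)-x(0)-tQ_\psi F|\le\kappa t|F|\big)\ge c(t)\,e^{-(J_\psi+\kappa)t\beta|F|^2}.$$

*Here $F$ and $\beta$ are the initial values. The constants do not change when $\psi$ is rotated.*

*Proof.* Let $\mathbb P_0$ be the law with the drift of $v$ removed. The ratio of this drift to $\sigma$ is at most $\gamma M/\eta$. By Girsanov's theorem and Hölder's inequality, $\mathbb P(\mathcal E)\ge c_p\mathbb P_0(\mathcal E)^p$ for every $p>1$ and every event $\mathcal E$ determined by time 1.

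Under $\mathbb P_0$ we have $v(s)=y(\int_0^s\sigma^2)$ for a spherical Brownian motion $y$. Put $a=t\sigma(0)^2\ge t\eta^2$ and $\bar Q=a^{-1}\int_0^a\mathcal Q_{y(s)}ds$. On $[0,t]$, both $F$ and $\sigma^2$ change by a relative amount $O(t)$. Hence, along every path,

$$|x(t)-x(0)-t\bar QF|\le Ct^2|F| .$$

For small $t$, the required event thus contains $\{\|\bar Q-Q_\psi\|<\kappa/2\}$.

By (DV), the latter event has probability at least $e^{-(J_\psi+\kappa/2)a}$ for large $a$. For $a$ in a compact subset of $(0,\infty)$, its probability is bounded below, by compactness and the full support of Brownian motion on continuous paths. It remains to choose $p>1$ with $p(J_\psi+\kappa/2)\le J_\psi+\kappa$. ∎

We say that the passage from a set $X$ to a set $Y$ *costs at most $a$* if the following holds for every $a'>a$ and small $l$. From every regular state in $X$, the process reaches a regular state in $Y$ within time $O(\log\beta)$ with probability at least $e^{-a'\beta}$. Costs of successive passages add, by the strong Markov property and the bound $\dot\beta\le1$.

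**LEMMA 3.3.** *Let $K$ be compact and $\delta>0$. For all small $\rho$:*

1. *the passage from $K$ to the union of the balls $B(m,\rho)$ about the minima costs at most $\delta$;*
2. *for an index-1 saddle point $s$, the passage from $B(s,\rho)$ to the trap costs at most $\delta$;*
3. *for a minimum $m$, the passage from $B(m,\rho)$ to the trap costs at most $\theta_dD(m)+\delta$.*

*Proof. Step 1: short moves.* For any unit vector $q$ there is a unit vector $u$ with $\mathcal Q_un=q$. Apply Lemma 3.2 with $\kappa=1/8$ and with $\psi$ concentrated near $u$, so that $\|Q_\psi-\mathcal Q_u\|\le1/8$. The displacement is then within $t|F|/4$ of $t|F|q$ with probability at least $c(t)e^{-C_0t\beta|F|^2}$, where $C_0$ is independent of $t$.

Such a step, aimed away from a point, increases the distance to that point by at least $\frac34t|F|$. Aimed at a point whose distance is at least $t|F|$, it decreases the distance by at least $\frac34t|F|$. A sequence of $O(\log\beta)$ steps costs at most $C_0\max|F|\sum t|F|$, since the factors $c(t)$ contribute only a power of $\beta$.

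We claim that, for any $z\in\mathbb R^d$, the passage from $B(z,\rho)$ to any nonempty open subset $Y$ of that ball costs $O(\rho)$, with a constant independent of $Y$.

If $z$ is critical, first step away from it until $\rho\le|x-z|\le2\rho$. This takes $O(\log\beta)$ steps, because $|F|$ is comparable to $|x-z|$ and a regular state has $|x-z|\ge r_0/(M\sqrt\beta)$.

Whether or not $z$ is critical, the position can now be joined to a fixed noncritical point of $Y$ by a curve in $\overline{B(z,2\rho)}$ of length at most $10\rho$. The distance of this curve from the critical points can be bounded below independently of the state. Place waypoints on it at a sufficiently small spacing $\rho'$, choose $t$ with $t|F|\le\rho'$, and aim at each waypoint in turn until within $\rho'$ of it. The number of these steps is bounded, and altogether $\sum t|F|=O(\rho)$. This proves the claim.

Similarly, stepping toward a critical point reaches $r=r_0$ in $O(\log\beta)$ steps at cost $O(\rho)$. This proves statement 2.

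*Step 2: gradient lines.* The choice $\psi=1$ gives $Q_\psi F=(1-2/d)F$ and $J_\psi=0$. The choice $\psi=\varphi_{\theta_d}(n,\cdot)$ gives, by symmetry and (2.3),

$$Q_\psi F=-\Lambda'(\theta_d)F,\qquad J_\psi=\theta_d\Lambda'(\theta_d).$$

Repeated use of Lemma 3.2 with either choice produces an Euler polygon for $\dot x=Q_\psi F$ with relative error $\kappa$ per step. As $\kappa$, $t$, and the initial error tend to zero, the polygon converges to the exact solution on bounded time intervals. The sum $\sum(J_\psi+\kappa)t|F|^2$ converges to $J_\psi\int|F|^2dt$. This limit is zero for descent, and it is $\theta_d$ times the energy gained for ascent.

Consequently, let $x',x''$ lie on one nonconstant gradient line, and let $Y$ be a neighborhood of $x''$. For every $\delta'>0$, the passage from some neighborhood of $x'$ to $Y$ costs at most

$$\theta_d\max\{E(x'')-E(x'),0\}+\delta' .\tag{3.4}$$

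*Step 3: concatenation.* By the stable manifold theorem, the points whose descending gradient line ends at a minimum are dense. From a small ball about any point of $K$, make a short move to a neighborhood of such a point and then descend. A finite covering of $K$ gives statement 1.

For statement 3, take $s\in S_m$ and a noncritical point $x''\in B(s,\rho)\cap\Omega_m$ whose descending gradient line ends at a minimum. By Lemma 2.1 this minimum is $m$, so the line contains a point $x'\in B(m,\rho)$. Make a short move to a neighborhood of $x'$, ascend to $B(s,\rho)$, and use statement 2. Since $E(x'')-E(x')\le D(m)$, the bound follows from (3.4). ∎

### 3.3. Occupation times and barrier crossing

Let $K$ be a closed ball containing all critical points in its interior. Let $U_z$ and $\rho$ be as in Lemma 2.2.

**LEMMA 3.4.** *For small $l$ and every regular initial state,*

$$\mathbb E\int_0^T\mathbf 1_U\,e^{-a\beta(t)}dt\le1$$

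*in each of the following cases:*

1. *$U=K$, $T=\zeta$, and $a>\theta_dD$;*
2. *$U=U_z$ and $T=\zeta$, where either $z$ is a minimum and $a>\theta_dD(z)$, or $z$ has index 1 and $a>0$;*
3. *$U=U_z$, where $z$ has index at least 2, $T$ is the exit time from $B(z,\rho)$, and $a>0$.*

*Proof.* In each case, Lemma 3.3 provides $a_0<a$ such that, from a regular state in $U$, the time $T$ occurs within $\sqrt\beta$ with probability at least $e^{-a_0\beta}$.

Let $T_0$ be the first time at which the state is regular and in $U$. Put $\beta_k=\beta(T_k)$, and let $T_{k+1}$ be the first such time not earlier than $T_k+\sqrt{\beta_k}$.

The part of $U$ where $r<r_0$ can be entered only through regular states of $U$. So no time is spent in $U$ before $T_0$. Between $T_k+\sqrt{\beta_k}$ and $T_{k+1}\wedge T$, time is spent in $U$ only during an initial interval on which $r<r_0$, near a critical point whose index is not 1. At the start of that interval, $r\ge r_0e^{-M\sqrt{\beta_k}}$. By Lemma 3.1, its expected length is at most $C\sqrt{\beta_k}$.

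Since $\beta$ is nondecreasing, on $\{T_k<T\}$ we obtain

$$\mathbb E\Big[\int_{T_k}^{T_{k+1}\wedge T}\mathbf 1_Ue^{-a\beta}dt\ \Big|\ \mathcal F_{T_k}\Big]\le C\sqrt{\beta_k}\,e^{-a\beta_k}\le e^{-a_0\beta_k}\le\mathbb P\big(T\le T_k+\sqrt{\beta_k}\ \big|\ \mathcal F_{T_k}\big).$$

The events $\{T_k<T\le T_k+\sqrt{\beta_k}\}$ are disjoint. Summation over $k$ completes the proof. ∎

**LEMMA 3.5.** *Let $\theta,b,\Omega$ be as in Lemma 2.2, and let $T_\Omega$ be the exit time from $\Omega$. For small $l$ and every regular initial state in $\Omega$,*

$$\mathbb P(T_\Omega<\zeta)\le Ce^{-\theta\beta(0)(b-E(x_0))}+C\sum_{z}\mathbb E\int_0^{\zeta}\mathbf 1_{U_z}e^{-\theta\beta(t)(b-E(z))}dt,\tag{3.5}$$

*where the sum runs only over the critical points in $\Omega$ of index 0 or 1.*

*Proof.* We must remove from (2.9) the critical points $z$ of index at least 2. A *visit* to such a point begins when the process is in $U_z$ and ends when it next leaves $B(z,\rho)$. Each visit begins at a regular state. Let $\bar\beta$ and $\bar h$ be the values of $\beta$ and $h$ at that moment.

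Choose $0<a<\min\{\theta(b-E(z)),\kappa\rho^2/2\}$. Dynkin's formula, Lemma 2.2, and Lemma 3.4(3) bound the conditional mean of $h_z$ at the end of the visit by

$$Ce^{a\bar\beta}e^{-\theta\bar\beta(b-E(z))}\le C'e^{a\bar\beta}\,\bar h .$$

Here the final value is taken to be zero if the visit never ends, in which case $T_\Omega=\infty$. At the end of a visit, $h\le e^{-\kappa\rho^2\bar\beta}h_z$. For small $l$, a visit therefore does not increase the conditional mean of $h$.

Between visits, apply Dynkin's formula with (2.9), in which only points of index 0 or 1 now contribute. Sum over these intervals and stop at $T_\Omega\wedge\zeta$. Only finitely many visits occur in bounded time, and $h\ge\min\varphi_\theta>0$ on $\partial\Omega$. Fatou's lemma gives (3.5). ∎

## 4. Global convergence and the critical shrinking rate

In this section $E$ satisfies (A), $\Gamma$ is as in section 2.1, and

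$$0<\varepsilon\le\varepsilon_0:=\eta_0\mu_2/\sqrt{\mu_1}.$$

The relaxation constants are arbitrary, and $\varepsilon_0$ depends only on $E,\mu_1,\mu_2$. The theorems are stated in the original time variable of (2.1).

### 4.1. Convergence for slow shrinking

**THEOREM 4.1.** *Assume (A), $0<\varepsilon\le\varepsilon_0$, and $c(\Gamma)>c^*$. For every $x_0$ with $F(x_0)\ne0$, every unit vector $v_0$, and every $l_0>0$, the position $x(t)$ converges almost surely to a (random) index-1 saddle point $x^*$, and*

$$\limsup_{t\to\infty}\frac1t\log|x(t)-x^*|\le-\frac{\lambda_{x^*}}{2\mu_1}.$$

*Proof.* After a deterministic time, $l$ is small enough for the preceding lemmas to apply. We show that from then on the trap is reached almost surely from every state. By Lemma 3.1(2), it suffices to consider regular states.

Choose $a$ with $\theta_dD<a<c(\Gamma)/\eta^2$, and put $\omega=e^{-a\beta}$. Lemma 3.4(1) gives

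$$\mathbb E\int_0^\zeta\mathbf 1_K\,\omega\,dt\le1 .$$

The force is bounded away from zero outside $K$. Since $V\ge0$ and $\omega$ decreases, (2.8) yields, for small $l$ and some $c>0$,

$$\mathcal L(\omega V)\le\omega\,(C\mathbf 1_K-c\mathbf 1_{K^c}).$$

Dynkin's formula, after localization, gives

$$c\,\mathbb E\int_0^\zeta\mathbf 1_{K^c}\,\omega\,dt\le V(0)+C .$$

Thus $\int_0^\zeta\omega\,dt<\infty$ almost surely. But $\int_0^\infty\omega\,dt=\infty$ by (2.6), so $\zeta<\infty$ almost surely.

By Lemma 3.1(1), each arrival at the trap leads to convergence at the stated rate with conditional probability at least $p_0$. Otherwise the process is at a regular state at a finite stopping time, and it reaches the trap again. The probability of $k$ successive failures is at most $(1-p_0)^k$. ∎

The law $\Gamma'(l)=e^{-1/l^3}$ has $c(\Gamma)=\infty$, so it can be used without knowing $D$.

### 4.2. Failure for fast shrinking

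The constant $c^*$ cannot be lowered for any energy in our class.

**THEOREM 4.2.** *Assume (A), $0<\varepsilon\le\varepsilon_0$, and $c(\Gamma)<c^*$. Let $m$ be a minimum with $D(m)=D$. Then $m$ has a neighborhood $\Omega$, whose closure contains no index-1 saddle point, such that for every noncritical $x_0\in\Omega$ and every $v_0$,*

$$\lim_{l_0\to0}\mathbb P\big(x(t)\in\Omega\text{ for all }t\ge0\big)=1 .$$

*Proof.* Choose a regular value $b\in(E(m),e(m))$ and $\theta\in(0,\theta_d)$ with $\theta\eta^2(b-E(m))>c(\Gamma)$. Put $\Omega=\Omega_m(b)$. By Lemma 2.1, $m$ is the only critical point of index 0 or 1 in $\overline\Omega$. For small $l_0$, the trap therefore cannot be reached before $T_\Omega$.

If $c(\Gamma)>0$, the initial state is regular for small $l_0$, and Lemma 3.5 gives

$$\mathbb P(T_\Omega<\infty)\le Ce^{-\theta\beta(0)(b-E(x_0))}+C\int_0^\infty e^{-\theta\beta(t)(b-E(m))}dt .\tag{4.1}$$

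If $c(\Gamma)=0$, take $b$ so close to $E(m)$ that $\overline\Omega$ contains no other critical point. Then (4.1) follows directly from Dynkin's formula and (2.9), which requires no upper bound on $\dot\beta$.

In both cases the right-hand side of (4.1) tends to zero by (2.6). ∎

In particular, (2.1) is not globally convergent under the exponential or polynomial shrinking laws of [18], however small $\varepsilon>0$ is.

### 4.3. Selection of low transition states

**THEOREM 4.3.** *Assume (A), $0<\varepsilon\le\varepsilon_0$, and $c(\Gamma)>c^*$. Let $m$ be a minimum, let $x_0\in\Omega_m$ be noncritical, and let $\delta>0$. There are $a,C>0$ such that, for small $l_0$ and every $v_0$, the following hold with probability at least $1-Ce^{-a/l_0^2}$:*

1. *$E(x(t))<e(m)+\delta$ for all $t\ge0$;*
2. *the trajectory passes within distance $\delta$ of a lowest transition state of $\Omega_m$;*
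3. *its limit $x^*$ is an index-1 saddle point in $Z_m$, and in particular $E(x^*)\le e(m)$.*

*Proof.* Choose a regular value $b\in(e(m),e(m)+\delta)$ for which Lemma 2.1 applies, and put $\Omega=\Omega_m(b)$. By that lemma and Theorem 4.1, all three statements hold almost surely on $\{T_\Omega=\infty\}$.

Every minimum $z\in\Omega$ lies in $Z_m$, which contains an index-1 saddle point. Hence $e(z)\le e(m)<b$. We can therefore choose $\theta<\theta_d$ so that

$$\theta(b-E(z))>\theta_dD(z)$$

for all these minima. By Lemma 3.4(2) and the monotonicity of $\beta$, every term of the sum in (3.5) is then exponentially small in $\beta(0)$. Thus there is $a_1>0$ such that

$$\mathbb P(T_\Omega<\zeta)\le Ce^{-a_1\beta(0)}\tag{4.2}$$

for all regular initial states in $\Omega$ with $E\le(e(m)+b)/2$. The given initial state is of this kind for small $l_0$.

Suppose that the trap is reached before $T_\Omega$. The corresponding saddle point lies in $Z_m$. By Lemma 3.1(1), with conditional probability at least $p_0$ the position stays within $O(l)$ of it forever. Otherwise it stays that close until a stopping time at which (4.2) applies again, with a larger value of $\beta$. Summing over the attempts,

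$$\mathbb P(T_\Omega<\infty)\le Cp_0^{-1}e^{-a_1\beta(0)} .$$

Since $\beta(0)=\eta^2/l_0^2$, the theorem follows. ∎

If $Z_m$ contains only one index-1 saddle point, the limit on this event is the lowest transition state of the initial well, regardless of how many higher saddle points surround it. In general, the theorem allows the dimer to pass that state and be captured at another one in $Z_m$.

## 5. Conclusion

Under (A), weak noise in the rotation step and sufficiently slow shrinking make the position of the SDD converge almost surely to an index-1 saddle point from every noncritical start. The squared dimer length acts as a temperature. This determines the critical shrinking law and causes a short dimer to favor low transition states.

The results concern continuous time and rotation about an endpoint. They assert convergence of the position only, since the orientation remains subject to noise. The borderline case $c(\Gamma)=c^*$ is not decided. We do not claim a polynomial bound on the search time, and the waiting times in our estimates are exponential in $l^{-2}$. Dimension two, where the mean drift in (2.8) vanishes, needs a different analysis. Time discretization, rotation about the midpoint, and clusters for saddle points of higher index are also left open.
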